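# Offline Learning Without Propensities Can Be Polynomially Easier Than Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline learning in contextual bandits when action probabilities were not logged and no model is available for the logging policy or the rewards. Ma, Wang and Narayanaswamy (2019) suggested that, without these probabilities, policies might be easier to optimize than to evaluate. We prove a sharp form of this suggestion for i.i.d. logs on $d$ discrete contexts with no confounding within a context. We assume overlap for all actions used by a finite policy class, and that one policy in the class is best at every context.

Fix the overlap, the class size and a small target error. Learning from a deterministic class then takes $\Theta(d^{2/3})$ records in the worst case, whereas evaluating even a policy known to be optimal takes $\Omega(d/\log d)$. For stochastic policies that differ on at most $k$ actions per context, learning takes $\Theta(d^{(2k-2)/(2k-1)})$ records. We determine the minimax regret jointly in the sample size, number of contexts, class size and overlap, up to constants depending only on $k$. The bound $\Omega(d/\log d)$ returns if no policy is best everywhere, or if only the optimal policy is covered. Finally, the same exponent governs binary decisions whose boundary is an irreducible polynomial of degree $k\ge2$ in the outcome probabilities. The obstruction is a higher-order Simpson's paradox.

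## 1 Introduction

Offline learning usually estimates the value of each candidate policy and then maximizes the estimate. With logged action probabilities, inverse probability weighted estimation (IPWE) does this at a cost independent of the number of contexts [4, 19]. Without them, one fits the logging policy, the rewards, or both [2, 22]. This fails when contexts are numerous and unstructured, as with user or query identifiers. With $d$ contexts, no method can estimate a policy value from much fewer than $d/\log d$ records [21].

Ma, Wang and Narayanaswamy [14] observed that reward-weighted cross-entropy maximizes a lower bound on policy improvement without knowledge of the logging policy, although that bound cannot itself be computed. Their Appendix C raises the possibility that optimization is the easier problem. Their guarantee concerns a surrogate objective. We ask whether the *best* policy can be found from a log too small for any method to evaluate it.

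We show that it can, under overlap, if one policy in the class is best at every context. We call this condition *dominance*. It holds whenever the class contains an optimal policy. Reward levels, effect sizes and propensities may otherwise vary freely across contexts.

The starting point is matching. Two records with the same context $x$ satisfy
$$
\mathbb E\big[(r_1-r_2)1\{a_1=a,\,a_2=b\}\mid x\big]=\mu(a|x)\,\mu(b|x)\,\big(q(x,a)-q(x,b)\big),
$$
where $\mu$ is the logging policy and $q$ is the mean reward. Evaluation must divide out the unknown factor $\mu(a|x)\mu(b|x)$. Under dominance, learning only needs it to be positive. The difficulty is that most matches may come from frequent contexts where nothing is at stake, while the regret comes from rare ones.

**Table 1.** Worst-case number of records for a fixed small error, with overlap, $k$ and class size fixed.

| Task without propensities | Records |
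|---|---|
| Learning under dominance, deterministic policies | $\Theta(d^{2/3})$ |
| Learning under dominance, policies differing on at most $k$ actions | $\Theta(d^{(2k-2)/(2k-1)})$ |
| Evaluating a policy known to be optimal | $\Omega(d/\log d)$ |
| Learning without dominance | $\Omega(d/\log d)$ |
| Learning when only the optimal policy is covered | $\Omega(d/\log d)$ |

We give a learner that puts extra weight on each matched context (Theorem 1) and prove that it is minimax optimal (Theorem 2). We then show that evaluation stays hard and that neither assumption can simply be removed (Theorem 3). Finally, we identify $k$ with the algebraic degree of the decision boundary, which also gives exact rates for some two-stage decisions (Theorem 5).

Matching within sparse strata is classical [15], and it is known that reweighting contexts preserves an optimal policy [11]. For fixed overlap, the evaluation lower bound is due to Zeng et al. [21]. Our contribution is the minimax theory of learning and the separation that follows from it. Appendix A discusses related work.

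## 2 Offline Learning Objectives

There are $d$ contexts and finitely many actions. The log contains $n$ i.i.d. records $(x_i,a_i,r_i)$ with
$$
x_i\sim p,\qquad a_i\sim\mu(\cdot|x_i),\qquad r_i\in[0,1],\qquad \mathbb E[r_i\mid x_i,a_i]=q(x_i,a_i).
$$
None of $p,\mu,q$ is known, and no probabilities are logged. Write
$$
q(x,\pi)=\sum_a\pi(a|x)q(x,a),\qquad V(\pi)=\sum_xp_x\,q(x,\pi).
$$
Hidden variables that are constant within a context, such as persistent attributes of a logged user, are absorbed into $\mu$ and $q$. We assume that there is no other confounding, so that $V$ is the causal value.

The learner is given a class $\Pi$ with $|\Pi|\le2^L$, where $L\ge1$. The regret of its output $\hat\pi$ is
$$
\mathrm{Reg}(\hat\pi)=\max_{\pi\in\Pi}V(\pi)-V(\hat\pi).
$$
Our learner returns a member of $\Pi$. Our lower bounds allow randomized learners that return any policy.

**Overlap $C$** means that $\mu(a|x)\ge1/C$ whenever $\pi(a|x)>0$ for some $\pi\in\Pi$. The learner knows $C$.

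**Width $k\ge2$** means that, at each context, the action probabilities of any two policies in $\Pi$ differ on at most $k$ actions. Every deterministic class has width 2, however many actions there are.

**The dominance gap** is
$$
\eta=\sum_xp_x\max_{\pi\in\Pi}q(x,\pi)-\max_{\pi\in\Pi}V(\pi)\ \ge0 .
$$
Dominance means $\eta=0$.

Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $k$. We use throughout
$$
m=\min\{n,d\},\qquad \tau_*=\left(\frac{Lm}{d^2}\right)^{1/(2k)}.
$$

## 3 Proposed methods

### 3.1 Within-context comparison

Let $N_x$ count the records with context $x$, and let $N_{xa}$ count those that also have action $a$. Let $\hat q(x,a)$ be their mean reward, or zero if there are none.

For two policies $\pi,\pi'$, let $H_x$ be the smallest $N_{xa}$ among actions with $\pi(a|x)\ne\pi'(a|x)$. Set $H_x=0$ if there is no such action. For a parameter $\tau\in(0,1]$, define
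$$
U_x=\min\{H_x,\,N_x/C\},\qquad I_x=1\{H_x\ge1\},\qquad W_x=U_x+\tau^{1-k}I_x .
$$
The term $U_x$ weights frequent contexts roughly by their mass. The second term compensates rare contexts for their small chance of being matched. Within-context comparison (WCC) returns the policy whose worst comparison is smallest:
$$
T(\pi,\pi')=\sum_xW_x\sum_a\big(\pi(a|x)-\pi'(a|x)\big)\hat q(x,a),\qquad
\hat\pi\in\arg\min_{\pi'\in\Pi}\max_{\pi\in\Pi}T(\pi,\pi').
$$

**Theorem 1 (Regret of WCC).** Suppose that $\Pi$ has width $k$ and overlap $C$ holds. Let $\bar m\le m$ be the expected number of contexts seen at least twice. Then
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\sqrt{\frac{CL}{n}}+\sum_{x:\,np_x<C\tau}p_x+C\tau^{1-k}\left(\frac{\sqrt{L\bar m}+L}{n}+\eta\right).
$$

The proof is in Appendix B. The middle term is at most $Cd\tau/n$. Under dominance, balancing it against the last term leads to $\tau=\tau_*$.

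### 3.2 Minimax regret

**Theorem 2 (Minimax regret).** Let $k\ge2$, $n\ge1$ and $1\le L\le d/2$ be integers, and let $C\ge2k$. Then
$$
\sup_\Pi\ \inf_{\hat\pi}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(\hat\pi)\ \asymp\
\min\left\{1,\ \sqrt{\frac{CL}{n}}+\frac{Cd}{n}\left(\frac{L\min\{n,d\}}{d^2}\right)^{\frac1{2k}}\right\}.
$$
The outer supremum is over finite action sets and classes of width $k$ with at most $2^L$ policies. The inner supremum is over instances with overlap $C$ and dominance. WCC with $\tau=\tau_*$ attains the rate. For $k=2$, the lower bound holds for a deterministic class.

The proof is in Appendix E. For deterministic classes, the number of records needed for regret $\varepsilon$, with $\varepsilon$ below a small constant, is therefore of order
$$
\frac{CL}{\varepsilon^2}+\min\left\{\Big(\frac C\varepsilon\Big)^{4/3}d^{2/3}L^{1/3},\ \ \frac C\varepsilon\,d^{3/4}L^{1/4}\right\}.
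$$
The first term is the usual cost of learning with logged probabilities. The second is the price of losing them.

### 3.3 Other properties

**Approximate dominance.** If $L\le m$ and $\tau_*\le\tau\le1$, Theorem 1 gives
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\sqrt{CL/n}+Cd\tau/n+C\tau^{1-k}\eta .\tag{1}
$$
A smaller $\tau$ reaches rarer contexts but amplifies violations of dominance. For fixed $C$, Theorem 3(b) shows that this trade-off is optimal up to a factor $\log d$.

**Nearly uniform contexts.** Suppose that $k=2$, $\eta=0$, $n\le d$ and $1/(2d)\le p_x\le2/d$. Then $\bar m\le n^2/d$, and $\tau=n/(2Cd)$ gives regret $O(C^2\sqrt{dL}/n)$. Unequal context frequencies are thus responsible for the increase from $d^{1/2}$ to $d^{2/3}$.

**Computation.** In general WCC makes $|\Pi|^2$ comparisons. With two actions, $W_x$ is the same for every pair of policies that disagree at $x$. WCC then reduces to one weighted classification problem.

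## 4 Evaluation and the role of the assumptions

**Theorem 3 (Nearly linear lower bounds).** Let $d\ge2$ and $n\ge1$.

**(a) Evaluation.** Let $C\ge4$. There is a class of two deterministic policies, containing a policy $\pi^\circ$, such that every estimator satisfies
$$
\sup\ \mathbb E\,|\hat V-V(\pi^\circ)|\gtrsim\min\Big\{1,\frac{Cd}{n\log d}\Big\}.
$$
The supremum is over instances with overlap $C$ in which $\pi^\circ$ is optimal at every context.

**(b) Learning without dominance.** Let $k\ge2$, $C\ge2k$ and $B\ge1$. There is a class of two policies of width $k$ with the following property. If a learner satisfies $\mathbb E\,\mathrm{Reg}\le R+B\eta$ on all instances with overlap $C$, then
$$
R\gtrsim\min\Big\{1,\frac{Cd}{B^{1/(k-1)}\,n\log d}\Big\}.
$$

**(c) Covering only the optimal policy.** Let there be two actions, and let $\Pi$ consist of the two constant policies. Suppose that one action has reward 1 and logging probability at least $1/3$ at every context. The minimax regret over such instances is $\gtrsim\min\{1,d/(n\log d)\}$.

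The proof is in Appendix F. Theorems 2 and 3(a) give the separation within a single model. For deterministic classes with fixed $C\ge4$ and $L$, and for
$$
d^{2/3}\ll n\lesssim d/\log d ,
$$
the regret of WCC tends to zero while the minimax error in estimating the optimal value stays bounded away from zero.

Part (c) contrasts with the case of known propensities, where pessimism makes coverage of the optimal policy sufficient [9].

## 5 Simpson's paradox of higher order

Consider two equally likely kinds of context, each described by a table of 20 typical records.

**Table 2.** Successes over trials. Action 1 is better in both kinds of context.

| Context | Action 1 | Action 2 |
|---|---|---|
| First kind | **4/5** | 9/15 |
| Second kind | **6/15** | 1/5 |
| Pooled | 10/20 | 10/20 |

Exchanging the actions gives a population in which action 2 is always better and the pooled table is unchanged. A single record from a context of unknown kind cannot distinguish the two populations. Two records from the same context do carry information. For other decisions, the paradox survives in larger groups of records.

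Let $\Omega$ be a convex set of distributions on a finite set $\mathcal O$, with nonempty interior in the simplex. Let $\Delta:\Omega\to\mathbb R$ take both signs. Its **sign degree** is the least degree of a polynomial $Q$, not identically zero on the simplex, with $Q\Delta\ge0$ on $\Omega$. It is infinite if there is no such polynomial.

**Lemma 4 (Higher-order Simpson's paradox).** Let $k\ge2$.

**(a)** If the sign degree is at least $k$, there are finitely supported distributions $\nu_+$ on $\{\Delta>0\}$ and $\nu_-$ on $\{\Delta<0\}$ whose moments agree up to degree $k-1$.

**(b)** If $\Delta$ has the sign of an irreducible homogeneous real polynomial of degree $k$, then its sign degree is $k$.

The proof is in Appendix C. In part (a), the two populations call for opposite decisions in every context. Yet $k-1$ records from one context have the same law in both.

Now consider records $(x,o)$, where $x\sim p$ and $o\sim P_x$ for an unknown $P_x\in\Omega$. A rule $\pi:[d]\to\{0,1\}$ has value $\sum_xp_x\pi(x)\Delta(P_x)$. Let $\mathcal R$ be the minimax regret for the worst class of at most $2^L$ rules, given that the class contains an optimal rule.

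**Theorem 5 (The degree determines the rate).** Suppose that $\Delta$ is bounded, takes both signs, and vanishes at an interior point of $\Omega$. Let $k\ge2$ and $1\le L\le d/2$ be integers. With constants depending only on $\Omega,\Delta,k$:

**(a)** If the sign degree is at least $k$, then $\mathcal R\gtrsim\min\{1,d\tau_*/n\}$.

**(b)** If $\Delta=F/G$, where $F$ is irreducible and homogeneous of degree $k$ and $G$ lies between two positive constants, then
$$
\mathcal R\asymp\min\big\{1,\ \sqrt{L/n}+d\tau_*/n\big\}.
$$

The proof is in Appendix G. If the sign degree is infinite, part (a) shows that $n=d^\alpha$ records leave nonvanishing regret for every $\alpha<1$.

We check irreducibility with the following observation. A polynomial $\sum_jc_j(u)y_j$ is irreducible if the polynomials $c_j$ have no common factor. Indeed, in any factorization one factor is free of $y$, and that factor divides every $c_j$.

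**Example 6 (Two-stage decisions).** A record contains a first action $a\in\{0,1\}$, a state $s\in[S]$ with $S\ge2$, a second action $b\in\{0,1\}$ and a binary reward. Let $\Omega$ require every cell probability to be at least a small positive constant. We choose the first action, to be followed by $b=1$.

Put $v_{as}=P(a,s)$, $v_a=\sum_sv_{as}$, $u_{as}=P(a,s,b=1)$ and $y_{as}=P(a,s,b=1,r=1)$. Without further confounding, the gain from $a=1$ is
$$
\Delta=\sum_s\frac{v_{1s}\,y_{1s}}{v_1\,u_{1s}}-\sum_s\frac{v_{0s}\,y_{0s}}{v_0\,u_{0s}} .
$$
The polynomial $F=\Delta\,v_0v_1\prod_{a,s}u_{as}$ has degree $2S+2$ and is linear in $y$. Its coefficients $\pm v_{as}v_{1-a}\prod_{(a',s')\ne(a,s)}u_{a's'}$ have no common factor. For fixed $S$, $L$ and small target regret, learning therefore takes $\Theta(d^{(4S+2)/(4S+3)})$ records.

## 6 Discussion and conclusion

*Should action probabilities still be logged?* Yes. They remove the dependence on $d$, permit evaluation, and make dominance unnecessary. If they are missing, Theorem 2 shows that under overlap and dominance the usual regret $\sqrt{CL/n}$ is recovered once $n\ge Cd\,(d/L)^{1-1/k}$.

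*What should be kept when they cannot be logged?* Context identifiers should be kept, even if the deployed policy ignores them. Repeated contexts may form a vanishing fraction of the log and still determine the right decision.

*What is not covered?* We do not treat confounders that vary between visits to the same context, or logging policies that change over time. Our constants depend on $k$, so the rates are sharp for fixed width. Under approximate dominance, a factor $\log d$ remains between the bounds, and the dependence on $C$ is not settled.

## A Related work

The closest work is Zeng et al. [21], who study treatment effect estimation with $d$ discrete contexts. They prove that the plug-in estimator has error $O(Cd/n+\sqrt{C/n})$ and, for fixed $C$, that the minimax error is $\Omega(d/(n\log n))$ when $d\lesssim n\log n$. They obtain consistency at $n\gg\sqrt d$ under effect homogeneity, and for a variance-weighted effect when the context distribution is known. We assume neither. Theorem 3(a) recovers their nearly linear barrier with explicit dependence on $C$.

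Kallus [11] shows that reweighting contexts preserves the optimum of a well-specified class, and chooses weights to minimize asymptotic variance. WCC uses that invariance with random weights in the style of Mantel and Haenszel [15], in a regime where propensities and rewards cannot be estimated consistently.

Reward-weighted imitation gives conservative improvement guarantees [14, 16]. Casacuberta and Hardt [6] separate treatment allocation from effect estimation in their dependence on accuracy. Kong et al. [12] find a separation in the opposite direction in a linear model. Ma et al. [13] study the cost of an unknown logging policy for evaluation in multi-armed bandits.

Several proof techniques are borrowed:

- Hiding rare informative symbols among frequent uninformative ones comes from distribution testing [5, 7, 8]. The exponents $2/3$ and $6/7$ occur there for closeness and conditional independence testing, and [5] also sums unbiased polynomial estimates over strata.
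- Poisson moment matching follows [20, 21]. The signed measure in Lemma 9 adapts Špalek's construction [18].
- Lemma 4 extends Simpson's paradox [17] by combining the duality between sign representation and moment matching [1] with the classical sign-change criterion for irreducible polynomials [3].

## B Regret of within-context comparison

*Proof of Theorem 1.* We may assume $n\ge k$, since otherwise the bound is trivial. Put $\lambda=\tau^{1-k}\ge1$, and let $\pi^*$ maximize $V$ over $\Pi$. Define
$$
D_x(\pi)=\max_{\pi'\in\Pi}q(x,\pi')-q(x,\pi)\in[0,1],\qquad v_x=D_x(\pi^*),
$$
so that $\sum_xp_xv_x=\eta$. Let $U_x(\pi),I_x(\pi),W_x(\pi)$ refer to the pair $(\pi^*,\pi)$.

**Reward noise.** Condition on all contexts and actions. Then
$$
T(\pi^*,\pi)=\sum_xW_x(\pi)\big(D_x(\pi)-v_x\big)+\xi(\pi),\qquad \xi(\pi)=\sum_ic_i\big(r_i-q(x_i,a_i)\big),
$$
with fixed coefficients $c_i$. Two probability vectors have squared Euclidean distance at most 2. Also, $I_x=1$ implies $N_x\ge2$. Writing $\hat m=\#\{x:N_x\ge2\}$, we get
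$$
\sum_ic_i^2\le2\sum_{x:H_x\ge1}\frac{W_x^2}{H_x}\le4\sum_x(U_x+\lambda^2I_x)\le4\Big(\frac nC+\lambda^2\hat m\Big).
$$
Hoeffding's lemma, the sub-Gaussian maximal inequality and Jensen's inequality show that $Z=\max_\pi|\xi(\pi)|$ satisfies
$$
\mathbb EZ\lesssim\sqrt{Ln/C}+\lambda\sqrt{L\bar m}.
$$

**Selection.** Let $A=2\lambda\sum_xN_xv_x$, so that $\mathbb EA=2\lambda n\eta$. Since $W_x\le2\lambda N_x$ and $T$ is antisymmetric, $T(\pi,\pi^*)\le A+Z$ for every $\pi$. The definition of $\hat\pi$ then gives $T(\pi^*,\hat\pi)\le A+Z$. Hence
$$
\sum_xW_x(\hat\pi)D_x(\hat\pi)\le2A+2Z.\tag{2}
$$

**From observed weights to context masses.** Multinomial counts are negatively associated [10]. Thus, for nonnegative nonincreasing functions of disjoint sets of counts, the expectation of the product is at most the product of the expectations.

Let $Y_x\ge0$ be a nondecreasing function of the counts at $x$, and put $b_x^Y=-\log\mathbb Ee^{-Y_x}\ge0$. For $D_x\in[0,1]$, Jensen's inequality gives $\mathbb Ee^{-D_xY_x}\le e^{-D_xb^Y_x}$. Therefore $\mathbb E\exp\sum_xD_x(b_x^Y-Y_x)\le1$. Summing over policies yields, for both $Y=U$ and $Y=I$,
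$$
\mathbb E\max_{\pi\in\Pi}\sum_xD_x(\pi)\big(b^Y_x(\pi)-Y_x(\pi)\big)\le\log|\Pi|.\tag{3}
$$

Fix a context where $\pi$ and $\pi^*$ differ, and put $t=np_x/C$. The variable $U_x$ is the minimum of $N_x/C$ and at most $k$ binomial counts, each with mean at least $t$. Using $1-e^{-1/C}\ge(1-1/e)/C$, we obtain
$$
\mathbb Ee^{-U_x}\le(k+1)e^{-(1-1/e)t}.
$$
So $b_x^U\ge t/2$ whenever $t\ge t_0:=8\log(k+1)$.

For smaller $t$, split the log into $k$ groups of at least $n/(2k)$ records. Assign a different group to each required action, and ask that it contain that action at $x$. This gives
$$
b_x^I\ge\tfrac12\,\mathbb P(I_x=1)\ge\tfrac12\Big(\frac{\min\{t,1\}}{4k}\Big)^k .
$$
If $\tau\le t<t_0$, then $t\le t_0\lambda\min\{t,1\}^k$. Thus $t\lesssim b_x^U+\lambda b_x^I$ for every $t\ge\tau$.

Contexts where $\hat\pi$ and $\pi^*$ agree contribute no regret. Any other context contributes at most $p_xD_x(\hat\pi)$. By (2) and (3),
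$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\sum_{x:\,np_x<C\tau}p_x+\frac Cn\big(\mathbb EA+\mathbb EZ+\lambda L\big).
$$
Substituting the bounds on $\mathbb EA$ and $\mathbb EZ$ finishes the proof. ∎

## C Existence of higher-order paradoxes

*Proof of Lemma 4.* We use affine coordinates on the simplex.

(a) Let $\Phi(P)$ list the nonconstant monomials of degree at most $k-1$. Suppose that the convex hulls of $\Phi(\{\Delta>0\})$ and $\Phi(\{\Delta<0\})$ are disjoint. Then a hyperplane weakly separates them. It defines a nonzero polynomial $Q$ of degree below $k$ with $Q\Delta\ge0$, a contradiction. So the hulls share a point, and its two representations as finite convex combinations give $\nu_+$ and $\nu_-$.

(b) Call the polynomial $F$. Taking $Q=F$ shows that the sign degree is at most $k$. Since $F$ is not divisible by $\sum_oP(o)$, its restriction to the simplex has degree $k$. The restriction is irreducible, because a factorization could be homogenized.

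By continuity, $F$ takes both signs in the interior of $\Omega$. Choose coordinates $(y,z)$, with $z$ scalar, such that $F(y_0,0)<0<F(y_0,1)$ at two interior points. For every $y$ near $y_0$, the polynomial $F(y,\cdot)$ changes sign at some $z(y)\in(0,1)$, and $(y,z(y))$ is interior. If $QF\ge0$ on $\Omega$, then $Q(y,z(y))=0$.

Suppose that $F$ does not divide $Q$. By Gauss's lemma, they are coprime as polynomials in $z$ over the rational functions of $y$. Hence $\alpha F+\beta Q=\rho(y)$ for some polynomials $\alpha,\beta$ and a nonzero polynomial $\rho$. But $\rho$ vanishes near $y_0$, a contradiction. So $F$ divides $Q$, and a nonzero $Q$ has degree at least $k$. ∎

The same argument shows that $\partial_zF$ cannot vanish at all the points $(y,z(y))$. Thus $F$ has a simple zero along some line through the interior of $\Omega$. We use this in Appendix G.

## D Tools for the lower bounds

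In a *Poisson instance*, context $x$ has an intensity $s_x\ge0$ and independently produces a Poisson$(s_x)$ number of records. Let $S=\sum_xs_x$. For a fixed $B\ge0$, let $Y$ denote $\mathrm{Reg}-B\eta$ computed with $s_x$ in place of $p_x$.

**Lemma 7 (Fixed sample size).** Consider a prior on Poisson instances with at most $d-1$ contexts and $\mathbb ES\le n$. Suppose that $Y\le\bar Y$ for every output, where $\bar Y\ge0$ depends only on the instance and $\mathbb E\bar Y\le y$. Suppose also that every procedure has $\mathbb EY\ge\gamma y$, where $0<\gamma\le1$.

Add a context of intensity $8n/\gamma$, with uniform logging and all rewards equal to 1, and normalize the intensities. If an $n$-record learner has $\mathbb E\,\mathrm{Reg}\le R+B\eta$ on all the resulting instances, with $R\ge0$, then $R\ge\gamma^2y/(18n)$.

*Proof.* The extra context does not change $Y$, and its records can be simulated. By Chebyshev's inequality, there are fewer than $n$ records in total with probability at most $\gamma/2$. When there are at least $n$, run the learner on $n$ of them chosen at random. These are i.i.d. from the normalized instance. Therefore
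$$
\gamma y\le\mathbb EY\le(\mathbb ES+8n/\gamma)R+\gamma y/2\le9nR/\gamma+\gamma y/2 .\qquad∎
$$

In our applications $R\ge0$ holds automatically, because each model includes an instance where all actions are equally good.

**Lemma 8 (Two similar populations).** Let $\theta$ be a uniform sign. Given $\theta$, draw the parameters of $h$ contexts i.i.d., and let each context independently produce a count vector $K_x$. A procedure sees these vectors and independent side information. Let $\delta$ be the total variation distance between the laws of $(K_x)_x$ under the two signs.

Let $0\le g_x(a)\le w_x$ be functions of the parameters of $x$. Then
$$
\mathbb E\sum_x\sum_a\hat\pi(a|x)g_x(a)\le h\Big(\max_a\mathbb Eg_x(a)+\delta\,\mathbb Ew_x+\mathbb E\big[w_x1\{K_x\ne0\}\big]\Big),
$$
where all expectations also average over $\theta$.

*Proof.* Fix $x$, and let $\tilde\pi$ be the output when $K_x$ is replaced by zero. This changes the term for $x$ by at most $w_x1\{K_x\ne0\}$. Given $\theta$, the policy $\tilde\pi$ is independent of the parameters of $x$. The distributions $\alpha_\theta=\mathbb E_\theta\tilde\pi(\cdot|x)$ are within total variation $\delta$ of each other. Hence
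$$
\frac12\sum_{\theta,a}\alpha_\theta(a)\,\mathbb E_\theta g_x(a)\le\sum_a\alpha_+(a)\,\mathbb Eg_x(a)+\delta\,\mathbb Ew_x .
$$
Bound the sum on the right by $\max_a\mathbb Eg_x(a)$, and add over $x$. ∎

**The basic construction.** Take actions $0,1,\dots,k$. Action 0 always has reward $1/2$, and the others have binary rewards. Let $\pi^+$ play action 1, and let $\pi^-$ be uniform on $2,\dots,k$.

Let $\Omega$ consist of the distributions $P$ on $[k]\times\{0,1\}$ whose entries are all at least $1/(4k)$. Put $y_a=P(a,1)$, $u_a=P(a,0)+P(a,1)$ and $q_P(a)=y_a/u_a$. The gain $\Delta(P)=q_P(\pi^+)-q_P(\pi^-)$ has the sign of
$$
F=\sum_{a=1}^k\big(\pi^+(a)-\pi^-(a)\big)\,y_a\prod_{b\ne a}u_b .
$$
The coefficients of the $y_a$ have no common factor, so $F$ is irreducible of degree $k$. Lemma 4 supplies $\nu_+$ and $\nu_-$.

Flipping rewards by $r\mapsto1-r$ negates $\Delta$. Replace $\nu_+$ by the average of $\nu_+$ and the flip of $\nu_-$, and let the new $\nu_-$ be the flip of this average. The signs and the agreement of moments are preserved. For uniform $\theta$ and $P\sim\nu_\theta$, we now have
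$$
\mathbb E\,q_P(a)=\tfrac12\ \text{ for every }a,\qquad \mathbb E\,q_P(\pi^\theta)=\tfrac12+\gamma_0,\tag{4}
$$
where $\gamma_0=\frac12\mathbb E_{\nu_+}\Delta>0$ depends only on $k$.

Given $\tau\le1$, put $s_0=C\tau/(2k)\ge\tau$. A context of **type $(t,P)$** has independent Poisson counts $K$ on $[k]\times\{0,1\}$ with mean vector $tP$. It also has a Poisson count of action 0 with mean $s_0-\tau$, which carries no information about the type. For $t\ge\tau$, overlap $C$ holds, because each $a\in[k]$ has
$$
\mu(a|x)\ge\frac{t}{2k(t+s_0-\tau)}\ge\frac{\tau}{2ks_0}=\frac1C .
$$

## E The minimax regret

*Proof of Theorem 2.*

**Upper bound.** The claim is trivial if $L>n$. Otherwise $L\le m$, and $\sqrt{L\bar m}+L\le2\sqrt{Lm}=2d\tau_*^k$. Apply Theorem 1 with $\eta=0$ and $\tau=\tau_*$.

For the lower bounds, form $L$ blocks of $h=\lfloor(d-1)/L\rfloor$ contexts, so that $Lh\ge d/4$. Let $\Pi$ contain the $2^L$ policies that choose $\pi^+$ or $\pi^-$ on each block and play $\pi^+$ elsewhere. This class has width $k$ and is deterministic when $k=2$. It suffices to prove each term of the lower bound separately.

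**The first term.** Give mass $1/L$ to one context in each block. Log each action in $[k]$ with probability $1/C$, and action 0 otherwise. In block $j$, action 1 has Bernoulli$(1/2+\theta_j\varepsilon)$ rewards, for independent uniform signs $\theta_j$. All other rewards equal $1/2$. Dominance holds.

For $\varepsilon\le1/4$, changing one sign changes the law of the log by Kullback–Leibler divergence $O(n\varepsilon^2/(CL))$. Take $\varepsilon$ to be a small constant times $\min\{1,\sqrt{CL/n}\}$. By Pinsker's inequality, the learner's expected probability of a suboptimal action is at least $1/4$ in each block. Its regret is at least $\varepsilon/4$.

**The second term.** For a small constant $c=c(k)$, put
$$
\tau=\min\Big\{\frac n{Cd},\ c\tau_*\Big\},\qquad \rho=\frac m{4kd}.
$$
Give each block an independent uniform sign $\theta$. Independently, make each of its contexts a *decoy* with probability $\rho$. A decoy has type $(2k,\text{uniform})$, so all its mean rewards equal $1/2$. Every other context has type $(\tau,P)$ with an independent $P\sim\nu_\theta$. Overlap and dominance hold, and $\mathbb ES\le d(2k\rho+s_0)\le n$.

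Let $Q_\pm$ be the law of one context's count vector under the two signs. In multi-index notation,
$$
Q_+(K)-Q_-(K)=(1-\rho)\,e^{-\tau}\,\frac{\tau^{|K|}}{K!}\big(\mathbb E_{\nu_+}P^K-\mathbb E_{\nu_-}P^K\big).
$$
This vanishes for $|K|<k$. The decoys ensure that $Q_-(K)\ge\rho e^{-2k}/K!$. Therefore
$$
\chi^2(Q_+\|Q_-)\le\frac{e^{2k}}\rho\sum_{|K|\ge k}\frac{\tau^{2|K|}}{K!}\le\frac{e^{4k}\tau^{2k}}\rho .
$$
The Kullback–Leibler divergence for a whole block is at most
$$
\frac dL\cdot e^{4k}\cdot\frac{c^{2k}Lm}{d^2}\cdot\frac{4kd}{m}=4ke^{4k}c^{2k}.
$$
Choose $c\le\gamma_0/4$ so small that the total variation distance for a block is at most $\gamma_0/4$.

Apply Lemma 8 to each block, with $w_x=s_01\{x\text{ is not a decoy}\}$ and $g_x(a)=w_xq(x,a)$. The other blocks and the counts of action 0 are independent side information. A context that is not a decoy has $K_x\ne0$ with probability at most $\tau\le\gamma_0/4$.

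By (4), the learner collects at most $(1/2+\gamma_0/2)\mathbb Ew_x$ per context in expectation. The dominant policy collects $(1/2+\gamma_0)\mathbb Ew_x$. Decoys contribute no regret. Lemma 7 therefore applies with
$$
B=0,\qquad \bar Y=\sum_xw_x,\qquad y=Lh(1-\rho)s_0\asymp Cd\tau,\qquad \gamma=\gamma_0/2 .
$$
It gives regret $\gtrsim Cd\tau/n\asymp\min\{1,Cd\tau_*/n\}$. ∎

## F Nearly linear lower bounds

Set $J=\lceil\log d\rceil+1$ and $\mathcal T=\{0,2,3\}\cup\{1,4,\dots,J^2\}$.

**Lemma 9 (Matching many moments).**

**(a)** There is a function $\sigma:\mathcal T\to\mathbb R$ with $\sigma(0)=1$ and $\sum_t\sigma(t)f(t)=0$ for all polynomials $f$ of degree at most $J$. Moreover, $\sum_t|\sigma(t)|(1+t)$ is bounded by an absolute constant.

**(b)** Let $0<c\le1/50$. Consider two priors on Poisson mean vectors $u$ with $\|u\|_1\le3cJ$, whose moments agree up to degree $J$. The resulting laws of the count vector are within total variation $33c/d$.

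*Proof.* (a) Put $\omega(z)=\prod_{t\in\mathcal T}(z-t)$ and $\sigma(t)=\omega'(0)/\omega'(t)$. Lagrange interpolation shows that $\sigma$ annihilates polynomials of degree at most $|\mathcal T|-2=J+1$. Direct calculation gives, for $1\le j\le J$,
$$
|\sigma(j^2)|=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.
$$
For $t\in\{2,3\}$, we have $|\sigma(t)|=6\big/\big(t\prod_{j\le J}|1-t/j^2|\big)$. This is bounded in $J$, because the product converges to a nonzero limit. The bound on the sum follows.

(b) Expand the exponential in $e^{-\|u\|_1}u^K/K!$. Terms of total degree at most $J$ have equal expectations under the two priors. Summed over $K$, the terms of degree $j$ have total absolute value $(2\|u\|_1)^j/j!$. Since $6ec\le1/e$, the distance is at most
$$
\sum_{j>J}\frac{(6cJ)^j}{j!}\le\sum_{j>J}(6ec)^j\le12ec\,e^{-J}\le\frac{33c}d .\qquad∎
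$$

*Proof of Theorem 3(b).* Use one block of $h=d-1$ contexts, a uniform sign $\theta$, and $\Pi=\{\pi^+,\pi^-\}$. For a small constant $c=c(k)$, put
$$
\kappa=\frac cJ,\qquad \tau=\min\Big\{\frac n{Cd},\ c\kappa B^{-1/(k-1)}\Big\}.
$$
Independently for each context, draw $t\in\mathcal T$ with probability
$$
\frac1Z\,|\sigma(t)|\Big(\frac\tau{\tau+\kappa t}\Big)^k,
$$
where $Z\ge1$ is the normalizing constant. Give the context type $(\tau+\kappa t,P)$, with $P\sim\nu_{\theta\,\mathrm{sign}\,\sigma(t)}$. Overlap $C$ holds.

Take a monomial of degree $j=|\alpha|\le J$ in the mean vector $(\tau+\kappa t)P$. Its expectations under the two signs differ by
$$
\frac{\tau^k}Z\Big(\sum_t\sigma(t)(\tau+\kappa t)^{j-k}\Big)\big(\mathbb E_{\nu_+}P^\alpha-\mathbb E_{\nu_-}P^\alpha\big).
$$
For $j<k$, the last factor vanishes. For $j\ge k$, the sum vanishes. The mean vectors have norm at most $2cJ$, so Lemma 9(b) bounds the total variation distance for the block by $33c$.

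Call a context *exceptional* if $t\ne0$, and let $S'$ be the total intensity of these contexts. We have $(\tau/\kappa)^{k-1}\le c/B$ and $\tau\le s_0$. So each context is exceptional with probability $O(c)$, and
$$
\mathbb ES'\le h\sum_{t\ge1}|\sigma(t)|\Big(\frac\tau{\kappa t}\Big)^k(s_0+\kappa t)=O(c\,hs_0/B).
$$
The policy $\pi^\theta$ is best in the class at all other contexts. The unnormalized dominance gap is therefore at most $S'$, and
$$
Y\ge\sum_{x\text{ not exceptional}}s_0\big(q(x,\pi^\theta)-q(x,\hat\pi)\big)-(1+B)S' .
$$
Apply Lemma 8 with $w_x=s_01\{t=0\}$ and $g_x(a)=w_xq(x,a)$. Together with (4), it gives $\mathbb EY\ge(\gamma_0-O(c))hs_0$.

For small $c$, we thus have $\mathbb EY\ge\gamma_0hs_0/2$ and $\mathbb ES\le2hs_0\le n$. Lemma 7, with $\bar Y=S$ and $y=2hs_0$, gives $R\gtrsim Cd\tau/n$. This is the stated bound. ∎

*Proof of Theorem 3(a).* Use the class from (b) with $k=2$, and let $\pi^\circ=\pi^+$. Suppose that an estimator has worst-case error $\varepsilon$.

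Given any instance with overlap $C$, replace all rewards of actions other than 1 by zero. This preserves $V(\pi^+)$ and makes $\pi^+$ optimal everywhere. So the estimator finds $V(\pi^+)$ with expected error at most $\varepsilon$. Exchanging actions 1 and 2 does the same for $V(\pi^-)$. Choosing the policy with the larger estimate has expected regret at most $2\varepsilon$. Now apply (b) with $B=1$. ∎

*Proof of Theorem 3(c).* Call the actions $+$ and $-$, and let $\theta$ be a uniform sign. Put $\kappa=c\min\{1/J,n/d\}$ for a small absolute constant $c$.

For each of $h=d-1$ contexts, independently draw $t$ with probability $|\sigma(t)|/\|\sigma\|_1$. Give action $\theta\,\mathrm{sign}\,\sigma(t)$ intensity $\kappa(t+1)$, and give the other action intensity $\kappa t$. All rewards equal 1, except that action $-\theta$ has reward 0 when $t=0$. That action is then never logged. Action $\theta$ has reward 1 and logging probability at least $1/3$ everywhere.

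For a polynomial $f$ of degree at most $J$ in the two intensities, the expectations under the two signs differ by
$$
\frac1{\|\sigma\|_1}\sum_t\sigma(t)\big[f(\kappa(t+1),\kappa t)-f(\kappa t,\kappa(t+1))\big]=0 .
$$
By Lemma 9, the total variation distance for the block is at most $33c$, and $\mathbb ES\le n$ for small $c$.

Only contexts with $t=0$ contribute regret. Apply Lemma 8 with $w_x=\kappa1\{t=0\}$ and $g_x(a)=w_xq(x,a)$. With $B=0$, this gives $\mathbb EY\ge(1/2-34c)\,h\,\mathbb Ew_x$. Since $h\,\mathbb Ew_x\asymp d\kappa$, Lemma 7 with $\bar Y=\sum_xw_x$ gives regret $\gtrsim d\kappa/n$. ∎

## G General decision boundaries

*Proof of Theorem 5.* Rescale so that $|\Delta|\le1$, and in (b) also $|F|\le1$. Let $P_0$ be an interior zero of $\Delta$, and let $b>0$ be its smallest entry.

**Part (a).** Take $\nu_\pm$ from Lemma 4, and use the blocks of Appendix E. The class chooses one option on each block. Put
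$$
\rho=\frac m{2d},\qquad \tau=\min\Big\{\frac n{2d},\ c\tau_*\Big\}.
$$
With probability $\rho$, a context is a decoy with Poisson mean vector $P_0$. Otherwise its mean vector is $\tau P$, with $P\sim\nu_\theta$. The class contains an optimal rule, and $\mathbb ES\le n$.

The two laws of a count vector again agree for $|K|<k$, and now $Q_-(K)\ge\rho e^{-1}b^{|K|}/K!$. Thus
$$
\chi^2(Q_+\|Q_-)\le\frac e\rho\sum_{|K|\ge k}\frac{(\tau^2/b)^{|K|}}{K!}\lesssim\frac{\tau^{2k}}\rho .
$$
The total variation distance for a block is therefore $O(c^k)$.

In Lemma 8, take $w_x=\tau1\{x\text{ is not a decoy}\}$ and
$$
g_x(1)=w_x\max\{\Delta(P_x),0\},\qquad g_x(0)=w_x\max\{-\Delta(P_x),0\}.
$$
These payoffs define the same regret as the original problem. Put $\alpha_\pm=\mathbb E_{\nu_\pm}|\Delta|>0$. Per context, the optimal rule collects $\frac12(\alpha_++\alpha_-)\mathbb Ew_x$ in expectation. Any learner collects at most $\big(\frac12\max\{\alpha_+,\alpha_-\}+O(c)\big)\mathbb Ew_x$.

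For small $c$, the expected unnormalized regret is therefore at least a constant times $\mathbb E\sum_xw_x\asymp d\tau$. The proof of Lemma 7 applies with $\bar Y=\sum_xw_x$ and an extra context of law $P_0$. It gives $\mathcal R\gtrsim d\tau/n$.

**Lower bound in (b).** Lemma 4(b) and part (a) give the term $d\tau_*/n$. For the other term, use Appendix C to choose an interior point $P_0$ and a direction $e$ along which $F$ has a simple zero with positive slope. Give mass $1/L$ and law $P_0+\theta_j\varepsilon e$ to one context in block $j$.

For small $\varepsilon$, the gain at that context has sign $\theta_j$ and magnitude $\asymp\varepsilon$. Changing one sign costs divergence $O(n\varepsilon^2/L)$. The first lower-bound argument of Appendix E gives $\mathcal R\gtrsim\min\{1,\sqrt{L/n}\}$.

**Upper bound in (b).** Since $F$ is homogeneous of degree $k$, there is a bounded function $f$ with $F(P)=\mathbb Ef(o_1,\dots,o_k)$ for independent $o_i\sim P$. At context $x$, form $U_x=\lfloor N_x/k\rfloor$ disjoint groups of $k$ records. Let $\hat F_x$ be the average of $f$ over these groups, or zero if there are none. With $I_x=1\{N_x\ge k\}$ and $\lambda=\tau_*^{1-k}$, return
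$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_x(U_x+\lambda I_x)\,\pi(x)\,\hat F_x .
$$
Given the contexts, the groups are independent. Their squared coefficients sum to at most $2(n+\lambda^2m)$. Let $\pi^*\in\Pi$ be optimal, and put $D_x(\pi)=|F(P_x)|\,1\{\pi(x)\ne\pi^*(x)\}$. The sub-Gaussian maximal inequality gives
$$
\mathbb E\sum_x(U_x+\lambda I_x)D_x(\hat\pi)\lesssim\sqrt{Ln}+\lambda\sqrt{Lm}.
$$

We may assume $n\ge\max\{k,L\}$. With $t=np_x$, we have
$$
\mathbb Ee^{-U_x}\le e^{1-(1-1/e)t/k},\qquad \mathbb P(I_x=1)\ge\Big(\frac{\min\{t,1\}}{4k}\Big)^k .
$$
As in Appendix B, these imply $t\lesssim b_x^U+\lambda b_x^I$ for $t\ge\tau_*$. Contexts with $t<\tau_*$ have total mass at most $d\tau_*/n$. Using (3) and $|\Delta|\lesssim|F|$, we conclude that
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\frac{d\tau_*+\sqrt{Ln}+\lambda(\sqrt{Lm}+L)}n\lesssim\sqrt{\frac Ln}+\frac{d\tau_*}n .\qquad∎
$$
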